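# A CONVEXITY CRITERION FOR TRACE FUNCTIONS ON NONSYMMETRIC CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Chang and Lin showed that a $C^2$ convex function has a convex trace function on a circular cone if it is monotone in a direction determined by the angle of the cone. We give a necessary and sufficient condition, without smoothness, for every cone that carries a spectral decomposition of finite rank satisfying three axioms: uniqueness of the spectral values, convexity of the positive and negative cones, and a Peirce-type splitting. The decomposition enters the criterion only through the convexity or concavity of the sum of the spectral values. We characterize this property in two cases. For a two-term decomposition available on every proper cone, it is a Minkowski summand relation between a cross-section and its polar. For orthogonal decompositions of any rank that are compatible with the dual cone, it means that all half-angles between neighboring frames lie on one side of $45^\circ$.

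*Key words and phrases.* Circular cone, nonsymmetric cone, spectral decomposition, trace function, majorization.

## 1. Introduction

For $n\ge2$ and $0<\theta<90^\circ$, the circular cone of half-aperture $\theta$ is
$$\mathcal L_\theta:=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}\mid \|x_2\|\le x_1\tan\theta\}.$$
The value $\theta=45^\circ$ gives the second-order cone. Zhou and Chen [20] decomposed each $x\in\mathbb R^n$ as $\lambda_1(x)u_1+\lambda_2(x)u_2$, where
$$\begin{aligned}\lambda_1(x)&=x_1+\|x_2\|\tan\theta,& u_1&=(\cos^2\theta,\ \sin\theta\cos\theta\,w),\\ \lambda_2(x)&=x_1-\|x_2\|\cot\theta,& u_2&=(\sin^2\theta,\ -\sin\theta\cos\theta\,w),\end{aligned}\tag{1.1}$$
and $w$ is a unit vector with $x_2=\|x_2\|w$. We number spectral values in decreasing order, which is opposite to [19, 20].

Wu, Chang and Lin [19, Theorem 2.4] considered a $C^2$ convex function $f:\mathbb R\to\mathbb R$. They proved that $f(\lambda_1(x))+f(\lambda_2(x))$ is convex on $\mathcal L_\theta$ when $\theta\le45^\circ$ and $f$ is decreasing, and when $\theta\ge45^\circ$ and $f$ is increasing. They gave four counterexamples outside these hypotheses, and observed that other nonsymmetric cones would call for a suitable decomposition.

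Earlier, Zhou, Chen and Hung [21] had introduced the trace and determinant on $\mathcal L_\theta$ and proved angle-dependent inequalities for them. No monotonicity is needed on the second-order cone [8], on symmetric cones [2, 7], or for the roots of hyperbolic polynomials [4]. These results descend from Davis's theorem [10]. Its abstract versions [6, 12, 13] take an inequality of the form $\langle x,y\rangle\le\langle\lambda(x),\lambda(y)\rangle$ as an axiom, and the majorization theorem of [3] concerns cones all of whose faces are self-dual. We assume neither property.

Let $V$ be a finite-dimensional real inner product space, $e\in V$ and $m\ge2$. For $u\in V^m$ and $\mu\in\mathbb R^m$, put
$$\mu\cdot u:=\sum_{i=1}^m\mu_iu_i,\qquad p_k(u):=u_1+\dots+u_k .$$
Let $\mathbb R^m_\downarrow$ be the set of vectors with nonincreasing entries, and let $\mathbf 1_k\in\mathbb R^m$ consist of $k$ ones followed by zeros.

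**Definition 1.1.** A *spectral decomposition* of rank $m$ is a compact set $\mathcal U\subset V^m$, whose elements are called *frames*, such that $p_m(u)=e$ for all $u\in\mathcal U$ and the following hold.

**(D1)** For each $x\in V$ there is exactly one $\lambda(x)\in\mathbb R^m_\downarrow$ such that $x=\lambda(x)\cdot u$ for some $u\in\mathcal U$. Any such $u$ is a *frame of $x$*.

**(D2)** The cones $K:=\{x\mid\lambda_m(x)\ge0\}$ and $L:=\{x\mid\lambda_1(-x)\le0\}$ are convex.

**(D3)** Let $1\le k<m$, $p\in p_k(\mathcal U)$ and $\mathcal U_p:=\{u\in\mathcal U\mid p_k(u)=p\}$. If $u,v\in\mathcal U_p$, then $(u_1,\dots,u_k,v_{k+1},\dots,v_m)\in\mathcal U$. Moreover,
$$V_p^+:=\Big\{\sum_{i\le k}\mu_iu_i\ \Big|\ u\in\mathcal U_p,\ \mu\in\mathbb R^m_\downarrow\Big\},\qquad V_p^-:=\Big\{\sum_{i>k}\mu_iu_i\ \Big|\ u\in\mathcal U_p,\ \mu\in\mathbb R^m_\downarrow\Big\}$$
are linear subspaces.

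The decomposition is *orthogonal* if the vectors of each frame are pairwise orthogonal and $L$ is the dual cone $K^*$.

Axiom (D3) is modeled on the Peirce decomposition and its order-theoretic analogues [1, 11]. It is automatic when $m=2$. A permutation of a frame need not be a frame, as (1.1) shows.

The Jordan frames of a Euclidean Jordan algebra form an orthogonal decomposition, with $K$ the symmetric cone and $V_p^\pm$ the Peirce spaces $V(p,1)$ and $V(p,0)$; see [11].

A second family covers every proper cone in $\mathbb R^n$. Let $e=(1,0)\in\mathbb R\times\mathbb R^{n-1}$, and let $C,D\subset\mathbb R^{n-1}$ be convex bodies with $0$ in their interiors and with support functions $h_C,h_D$. Put
$$\lambda_1(x)=x_1+h_C(x_2),\qquad\lambda_2(x)=x_1-h_D(x_2).\tag{1.2}$$
The pairs $(p,e-p)$ with $\lambda(p)=(1,0)$ form a compact set. Every $x$ equals $\lambda_2(x)e+(\lambda_1(x)-\lambda_2(x))p$ for such a $p$, and (D1)–(D3) follow at once from (1.2).

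If $D$ is the polar body $C^\circ$, then $K$ is generated by $\{1\}\times C$ and $L=K^*$. Every proper cone $K$ arises in this way, by taking as $e$ a unit vector of the nonempty set $\operatorname{int}K\cap\operatorname{int}K^*$. The frames are in general not orthogonal. When $C$ is the ball of radius $\tan\theta$, we recover the orthogonal decomposition (1.1).

Throughout, $J$ is an interval with nonempty interior, and $f:J\to\mathbb R$ is assumed only to be continuous at those endpoints of $J$ that belong to $J$. We define
$$\operatorname{tr}(x):=\sum_{i=1}^m\lambda_i(x),\qquad f^{\rm tr}(x):=\sum_{i=1}^mf(\lambda_i(x))\quad\text{on }S:=\{x\mid\lambda(x)\in J^m\}.$$
For $J=[0,\infty)$ we have $S=K$.

In Section 2 we determine, for any spectral decomposition, all $f$ with convex $f^{\rm tr}$ in terms of the convexity or concavity of $\operatorname{tr}$. In Section 3 we describe these two properties geometrically, for the decompositions (1.2) and for all orthogonal decompositions. Section 4 contains examples.

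## 2. The monotone condition in any rank

We use the following classical inequality of Karamata, Tomić and Weyl.

**Lemma 2.1** ([14, Chapters 3 and 4]). *Let $f$ be continuous and convex on $J$, and let $\mu,\nu\in J^m\cap\mathbb R^m_\downarrow$ satisfy $\sum_{i\le k}\mu_i\le\sum_{i\le k}\nu_i$ for $k=1,\dots,m$. If $f$ is nondecreasing, or if equality holds for $k=m$, then $\sum_if(\mu_i)\le\sum_if(\nu_i)$.*

For the rest of this section $\mathcal U$ is an arbitrary spectral decomposition.

**Lemma 2.2.**

(a) *The map $\lambda$ is continuous, and $\lambda(sx+te)=s\lambda(x)+t\mathbf 1_m$ for $s\ge0$, $t\in\mathbb R$. The functions $\lambda_1$ and $-\lambda_m$ are sublinear. In particular, $S$ is convex.*

(b) *Let $p\in p_k(\mathcal U)$, $k<m$, and $h^\pm\in V_p^\pm$. There are $w\in\mathcal U_p$ and $\nu\in\mathbb R^m$, with $\nu_1\ge\dots\ge\nu_k$ and $\nu_{k+1}\ge\dots\ge\nu_m$, such that $h^+=\sum_{i\le k}\nu_iw_i$ and $h^-=\sum_{i>k}\nu_iw_i$. For small $\delta\ge0$,*
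$$\lambda\big(p+\delta(h^++h^-)\big)=\mathbf 1_k+\delta\nu .$$

(c) *The reversed frames $(u_m,\dots,u_1)$ form a spectral decomposition in which $K$ and $L$ are interchanged. Its spectral values are $-\lambda_{m+1-i}(-x)$, and its trace is $-\operatorname{tr}(-x)$.*

*Proof.* (a) The identity follows from (D1). Uniqueness gives $\mu\cdot u\ne0$ for every frame $u$ and every nonzero $\mu\in\mathbb R^m_\downarrow$. By compactness, $\|\lambda(x)\|$ is therefore at most a constant times $\|x\|$. If $x^r\to x$ and $u^r$ is a frame of $x^r$, every cluster point $(\mu,u)$ of $(\lambda(x^r),u^r)$ satisfies $x=\mu\cdot u$, so $\mu=\lambda(x)$. This proves continuity. Sublinearity follows from (D2), because $x-\lambda_m(x)e\in K$ and $\lambda_1(x)e-x\in L$.

(b) Represent $h^+$ and $h^-$ by two frames in $\mathcal U_p$, and splice them by (D3). For small $\delta$ the vector $\mathbf 1_k+\delta\nu$ lies in $\mathbb R^m_\downarrow$.

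(c) We have $x=\mu\cdot(u_m,\dots,u_1)$ exactly when $-x=(-\mu_m,\dots,-\mu_1)\cdot u$. This gives (D1), (D2) and the formulas. The subspaces attached to $e-p$ in (D3) are $V_p^-$ and $V_p^+$. □

The key step is that convexity of the trace alone forces all the Ky Fan inequalities.

**Theorem 2.3.** *Suppose that $\operatorname{tr}$ is convex, and let $\Phi(x):=\sum_i\max\{\lambda_i(x),0\}$. Then*
$$\Phi(x)=\min\{\operatorname{tr}(y)\mid y\in K,\ y-x\in L\},\tag{2.1}$$
*and $\lambda_1+\dots+\lambda_k$ is convex for every $k$.*

*Proof.* Being convex and positively homogeneous, $\operatorname{tr}$ is subadditive. Let $u$ be a frame of $x$, let $k$ be the number of positive spectral values of $x$, and put $x^+:=\sum_{i\le k}\lambda_i(x)u_i$. Then $x^+$ is feasible in (2.1), and $\operatorname{tr}(x^+)=\Phi(x)$.

Let $y$ be any feasible point, so that $y\in K$ and $\lambda_1(x-y)\le0$. We must show that $\Phi(x)\le\operatorname{tr}(y)$. This is clear if $k=0$. If $k=m$, then $\Phi(x)=\operatorname{tr}(x)\le\operatorname{tr}(y)+\operatorname{tr}(x-y)\le\operatorname{tr}(y)$.

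Assume now that $0<k<m$, and put $p:=p_k(u)$. For $\varepsilon>0$, write a spectral decomposition of $p+\varepsilon y$ as
$$p+\varepsilon y=(\mathbf 1_k+\varepsilon\mu^\varepsilon)\cdot v^\varepsilon .$$
The first $k$ entries of $\mu^\varepsilon$ are nonincreasing, and so are the last $m-k$. Since $\lambda_1$ and $\operatorname{tr}$ are subadditive and $p+\varepsilon y\in K$,
$$\mu_i^\varepsilon\le\lambda_1(y)\quad(i\le k),\qquad\mu_i^\varepsilon\ge0\quad(i>k),\qquad\sum_i\mu_i^\varepsilon\le\operatorname{tr}(y).\tag{2.2}$$

Let $\ell(h)$ be the directional derivative of the convex function $\lambda_1$ at $p$ in the direction $h$. It is sublinear and continuous, and $\ell(h)\le\lambda_1(p+h)-1\le\lambda_1(h)$. Hence $\ell(x-y)\le0$ and $\ell(p_k(v^\varepsilon)-p)\le0$. Since
$$x-\mu^\varepsilon\cdot v^\varepsilon=(x-y)+\varepsilon^{-1}\big(p_k(v^\varepsilon)-p\big),$$
we obtain
$$\ell(x-\mu^\varepsilon\cdot v^\varepsilon)\le0.\tag{2.3}$$

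We do not yet know that $\mu^\varepsilon$ is bounded, so we normalize by $s_\varepsilon:=(1+\|\mu^\varepsilon\|)^{-1}$. Along a sequence $\varepsilon\to0$,
$$s_\varepsilon\to s,\qquad s_\varepsilon\mu^\varepsilon\to\mu,\qquad v^\varepsilon\to v\in\mathcal U,\qquad\text{with } s+\|\mu\|=1 .$$
Continuity of $\lambda$ gives $\varepsilon\mu^\varepsilon\to0$, so $v\in\mathcal U_p$. Put
$$a:=\sum_{i\le k}\mu_iv_i,\qquad h^+:=sx^+-a,\qquad h^-:=s(x-x^+)-\sum_{i>k}\mu_iv_i .$$
By (D3), $h^\pm\in V_p^\pm$. Take $\nu$ from Lemma 2.2(b). Multiplying (2.3) by $s_\varepsilon$ and passing to the limit gives $\nu_1=\ell(h^++h^-)\le0$.

For large $T$ we therefore have
$$\operatorname{tr}(h^++Tp)=\sum_{i\le k}\nu_i+kT\le kT,\qquad\operatorname{tr}(a+Tp)=\sum_{i\le k}\mu_i+kT .$$
These two vectors add up to $sx^++2Tp$, whose trace is $s\Phi(x)+2kT$. Subadditivity and (2.2) now yield
$$s\,\Phi(x)\le\sum_{i\le k}\mu_i\le\sum_{i=1}^m\mu_i\le s\operatorname{tr}(y).$$
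If $s=0$, both sums vanish, while (2.2) gives $\mu_i\le0$ for $i\le k$ and $\mu_i\ge0$ for $i>k$. Then $\mu=0$, contradicting $s+\|\mu\|=1$. So $s>0$, and (2.1) follows.

Minimizing a jointly convex function over one of its variables preserves convexity. Hence $\Phi$ is convex by (2.1), and so, for every $k$, is
$$\lambda_1(x)+\dots+\lambda_k(x)=\min_{t\in\mathbb R}\{kt+\Phi(x-te)\}.\qquad\square$$

We can now prove the criterion.

**Theorem 2.4.** *For any spectral decomposition, $f^{\rm tr}$ is convex on $S$ if and only if $f$ is convex and at least one of the following holds:*

1. *$\operatorname{tr}$ is concave and $f$ is nonincreasing;*
2. *$\operatorname{tr}$ is convex and $f$ is nondecreasing;*
3. *$\operatorname{tr}$ is linear;*
4. *$f$ is constant.*

*Proof.* Let $f^{\rm tr}$ be convex. Since $f^{\rm tr}(te)=mf(t)$, the function $f$ is convex, and hence continuous on $J$. Suppose that $f$ is differentiable at $t\in\operatorname{int}J$. Then for every $h\in V$,
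$$\lim_{\delta\downarrow0}\frac{f^{\rm tr}(te+\delta h)-f^{\rm tr}(te)}{\delta}=f'(t)\operatorname{tr}(h).$$
The left side is convex in $h$. If $f$ is not nonincreasing, then $f'(t)>0$ for some such $t$, so $\operatorname{tr}$ is convex. Likewise, if $f$ is not nondecreasing, $\operatorname{tr}$ is concave. Thus one of (1)–(4) holds.

Conversely, let $f$ be convex. Case (4) is trivial. In cases (2) and (3), take $x,y\in S$ and $\tau\in(0,1)$, and put $z=\tau x+(1-\tau)y$. By Theorem 2.3, Lemma 2.1 applies to $\lambda(z)$ and $\tau\lambda(x)+(1-\tau)\lambda(y)$. Therefore
$$f^{\rm tr}(z)\le\sum_if\big(\tau\lambda_i(x)+(1-\tau)\lambda_i(y)\big)\le\tau f^{\rm tr}(x)+(1-\tau)f^{\rm tr}(y).\tag{2.4}$$
Case (1) is case (2) for the reversed decomposition and the function $t\mapsto f(-t)$. □

**Corollary 2.5.** *Suppose that $f^{\rm tr}$ is convex. It is strictly convex if and only if $f$ is strictly convex and $\lambda$ is not constant on any nondegenerate segment.*

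*Proof.* For necessity, restrict $f^{\rm tr}$ to $Je$, and note that any segment can be moved into $S$ by a map $x\mapsto sx+te$ with $s>0$.

For sufficiency, we may assume after reversal that case (2) or (3) holds. If $f^{\rm tr}$ is affine on a segment, then (2.4) consists of equalities for all $x,y$ on it. Strict convexity of $f$ gives $\lambda(x)=\lambda(y)$, so the segment is a point. □

## 3. The angle condition

It remains to decide when $\operatorname{tr}$ is convex or concave. For the decompositions (1.2) this is elementary. A convex body $D$ is a *summand* of $C$ if $C=D+M$ for some compact convex set $M$.

**Theorem 3.1.** *For the decomposition (1.2) and nonconstant $f$, the function $f^{\rm tr}$ is convex if and only if $f$ is convex and one of the following holds:*

1. *$C$ is a summand of $D$ and $f$ is nonincreasing;*
2. *$D$ is a summand of $C$ and $f$ is nondecreasing;*
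3. *$C$ is a translate of $D$.*

*With $D=C^\circ$, this applies to every proper cone in $\mathbb R^n$, $n\ge2$.*

*Proof.* Here $\operatorname{tr}(x)=2x_1+h_C(x_2)-h_D(x_2)$. The finite sublinear functions are exactly the support functions of nonempty compact convex sets, and $h_{D+M}=h_D+h_M$ [17, Section 1.7]. So $\operatorname{tr}$ is convex exactly when $D$ is a summand of $C$, concave exactly when $C$ is a summand of $D$, and linear exactly when they are translates. Apply Theorem 2.4. □

From now on in this section, $\mathcal U$ is an orthogonal decomposition of arbitrary rank. Let $\Pi$ be the metric projection onto $K$. Call $x$ *regular* if its spectral values are distinct.

**Lemma 3.2.**

(a) *If $p=p_k(u)$ and $q=p_l(v)$ for frames $u,v$, then $\langle p,q\rangle\le\min\{\|p\|^2,\|q\|^2\}$.*

(b) *If $\lambda_{k+1}(x)<s<t<\lambda_k(x)$, then every frame $u$ of $x$ satisfies*
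$$p_k(u)=\frac{\Pi(x-se)-\Pi(x-te)}{t-s}.\tag{3.1}$$
*In particular, a regular point has exactly one frame, and this frame is a locally Lipschitz function of the point.*

(c) *The lengths $\|u_i\|$ are positive and locally constant on $\mathcal U$. Hence they take finitely many values.*

*Proof.* (a) Since $p\in K$ and $e-q\in L=K^*$, we have $\langle p,q\rangle\le\langle p,e\rangle=\|p\|^2$. The other bound is symmetric.

(b) If $y\in K$, $z\in K^*$ and $\langle y,z\rangle=0$, then $\Pi(y-z)=y$ by Moreau's decomposition. Thus $\Pi(x-te)=\sum_{i\le k}(\lambda_i(x)-t)u_i$, and similarly for $s$. This gives (3.1). The last assertion follows because $\lambda$ is continuous and $\Pi$ is nonexpansive.

(c) If $u_i=0$, a small change in the $i$th entry of a strictly decreasing $\mu$ leaves $\mu\cdot u$ unchanged, contradicting (D1). Next, (a) implies
$$\big|\,\|p\|^2-\|q\|^2\big|\le\|p-q\|^2 .$$
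Let $u(x)$ be the frame of a regular point $x$. By this inequality and (b), the function $x\mapsto\|p_k(u(x))\|^2$ has derivative zero on the open set of regular points, so it is locally constant. Composing it with the continuous map $u\mapsto\mu\cdot u$, for a fixed strictly decreasing $\mu$, shows that $\|p_k(u)\|^2=\sum_{i\le k}\|u_i\|^2$ is locally constant on the compact set $\mathcal U$. □

In (1.1), replacing $w$ by $-w$ gives a second frame in the same plane. The next lemma provides such an operation in every rank.

**Lemma 3.3.** *Let $u\in\mathcal U$, $1\le j<m$ and $c:=u_j+u_{j+1}$. There is exactly one frame $u'=:\sigma_ju$ such that*
$$u'_i=u_i\quad(i\ne j,j+1),\qquad u'_j=ac-bu_j\quad\text{for some }a\in\mathbb R,\ b>0.\tag{3.2}$$
*The map $\sigma_j$ is a continuous involution of $\mathcal U$, and $a,b$ are locally constant functions of $u$.*

*Proof.* Fix $\mu\in\mathbb R^m_\downarrow$ whose only tie is $\mu_j=\mu_{j+1}$. For small $\delta>0$, let $u'$ be a frame of $y:=\mu\cdot u-\delta u_j$.

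Fix $k\ne j$ with $1\le k<m$, and fix $t\in(\mu_{k+1},\mu_k)$. Put $p=p_k(u)$. Write $y-te=A_t-B_t$, with $A_t$ in the span of $u_1,\dots,u_k$ and $B_t$ in the span of the remaining $u_i$.

If $k>j$, then $B_t\in L$ and
$$A_t=\sum_{i\le k}(\mu_i-\mu_k)u_i+\big[(\mu_k-t)p-\delta u_j\big].$$
The sum lies in $K$. The vector $u_j$ is a difference of two partial sums belonging to the subspace $V_p^+$, so $-u_j\in V_p^+$. By Lemma 2.2(b), the bracket lies in $K$ for small $\delta$. Thus $A_t\in K$. If $k<j$, then $A_t\in K$, and the same argument in the reversed decomposition gives $B_t\in L$.

In both cases $\Pi(y-te)=A_t$. Using two values of $t$ in (3.1), we get $p_k(u')=p_k(u)$ for all $k\ne j$ once $\delta$ is small. Hence $u_i'=u_i$ for $i\ne j,j+1$, and $u_j'+u_{j+1}'=c$. The component of $y$ orthogonal to these common vectors is
$$\mu_jc-\delta u_j=\lambda_{j+1}(y)\,c+\big(\lambda_j(y)-\lambda_{j+1}(y)\big)u_j'.$$
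As $c$ and $u_j$ are linearly independent, $\lambda_j(y)>\lambda_{j+1}(y)$ and (3.2) holds.

Conversely, if a frame $u'$ satisfies (3.2), then $y=\mu\cdot u'+\delta b^{-1}(u'_j-ac)$ has strictly decreasing coefficients in $u'$ for small $\delta$. Uniqueness follows from Lemma 3.2(b). The relation (3.2) is symmetric in $u$ and $u'$, so $\sigma_j$ is an involution.

If $u^r\to u$, every cluster point $v$ of $\sigma_ju^r$ satisfies (3.2) with $b\ge0$. Since $v_j$ and $v_{j+1}$ are independent and add up to $c$, we have $b\neq0$. So $v=\sigma_ju$, and $\sigma_j$ is continuous.

Finally, let $\hat c=c/\|c\|$. Let $d$ be the unit vector in the plane of $u_j,u_{j+1}$ with $d\perp c$ and $\langle d,u_j\rangle>0$. Define $\alpha,\alpha'\in(0,90^\circ)$ by $\cos\alpha=\|u_j\|/\|c\|$ and $\cos\alpha'=\|u_j'\|/\|c\|$. Orthogonality gives
$$u_j=\|c\|\cos\alpha\,(\cos\alpha\,\hat c+\sin\alpha\,d),\qquad u_j'=\|c\|\cos\alpha'\,(\cos\alpha'\,\hat c-\sin\alpha'\,d).\tag{3.3}$$
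Thus $a,b$ depend only on $\alpha,\alpha'$, which are locally constant by Lemma 3.2(c). □

We define the *angles* of the decomposition by
$$\theta_j(u):=\tfrac12\,\angle\big(u_j,(\sigma_ju)_j\big)=\tfrac12(\alpha+\alpha'),\qquad u\in\mathcal U,\quad 1\le j<m .$$
They take finitely many values. For $\mathcal L_\theta$ the only angle is $\theta$. For a symmetric cone, $\sigma_j$ exchanges $u_j$ and $u_{j+1}$, so every angle is $45^\circ$.

**Theorem 3.4.** *For an orthogonal decomposition, $\operatorname{tr}$ is convex if and only if all angles are at least $45^\circ$. It is concave if and only if all angles are at most $45^\circ$.*

We first prove convexity on the span of a frame and then pass to the whole space, following the pattern of [10, 13]. Step 4 below is a commutation principle in the spirit of [16], proved here without a group of linear automorphisms.

*Proof.* The reversed decomposition is orthogonal and has the angles $90^\circ-\theta_j(u)$. By Lemma 2.2(c), it suffices to prove the first assertion. For a frame $u$, put
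$$E(u):=\operatorname{span}\{u_1,\dots,u_m\},\qquad W(u):=\{\mu\cdot u\mid\mu\in\mathbb R^m_\downarrow\},\qquad g(u):=\sum_i\frac{u_i}{\|u_i\|^2}.$$
On the *chamber* $W(u)$ we have $\operatorname{tr}=\langle g(u),\cdot\rangle$.

**Step 1. Crossing a wall.** Let $z=\mu\cdot u$, where the only tie of $\mu\in\mathbb R^m_\downarrow$ is $\mu_j=\mu_{j+1}$. In a neighborhood of $z$ in $E(u)=E(\sigma_ju)$, the chambers $W(u)$ and $W(\sigma_ju)$ coincide with the half-spaces $\langle d,\cdot\rangle\ge0$ and $\langle d,\cdot\rangle\le0$. From (3.3),
$$\frac{u_j}{\|u_j\|^2}+\frac{u_{j+1}}{\|u_{j+1}\|^2}=\frac{2\hat c+(\tan\alpha-\cot\alpha)\,d}{\|c\|}.$$
The same formula holds for $\sigma_ju$, with $\alpha'$ and $-d$. Hence
$$g(u)-g(\sigma_ju)=\frac{(\tan\alpha+\tan\alpha')(1-\cot\alpha\cot\alpha')}{\|c\|}\,d .$$
The restriction of $\operatorname{tr}$ to $E(u)$ is convex near $z$ exactly when this coefficient of $d$ is nonnegative, that is, when $\theta_j(u)\ge45^\circ$. This proves necessity. Assume from now on that all angles are at least $45^\circ$.

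**Step 2. Convexity on $E(u)$.** Let $G$ be the group of homeomorphisms of $\mathcal U$ generated by the $\sigma_j$. The chambers $W(\sigma u)$, $\sigma\in G$, lie in $E(u)$. Distinct ones have disjoint interiors in $E(u)$, by Lemma 3.2(b). They fall into finitely many congruence classes, by Lemma 3.2(c). Comparing volumes in the unit ball of $E(u)$ shows that there are only finitely many of them.

Let $R$ be their union, and let $Z$ be the union of the linear spans of their faces of codimension two. Then $R$ is closed, and $R\setminus Z$ is nonempty and open in $E(u)$ by Step 1. Since $E(u)\setminus Z$ is connected and dense, $R=E(u)$.

By Step 1, the restriction of $\operatorname{tr}$ to $E(u)$ is locally convex outside $Z$, so it is convex on each segment that misses $Z$. Every segment of $E(u)$ is a limit of such segments. Thus $\operatorname{tr}$ is convex on $E(u)$. As it agrees with $\langle g(u),\cdot\rangle$ on an open subset of $E(u)$,
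$$\langle g(u),x\rangle\le\operatorname{tr}(x)\qquad(u\in\mathcal U,\ x\in E(u)).\tag{3.4}$$

**Step 3. Generic coefficients.** We claim that there is a dense set $\Gamma\subset\mathbb R^m$ with the following property. For each $\gamma\in\Gamma$ and $v\in\mathcal U$, there are $\sigma\in G$ and a strictly decreasing $\nu\in\mathbb R^m$ such that
$$\gamma\cdot v'=\nu\cdot\sigma v'\quad\text{for all frames $v'$ near $v$}.\tag{3.5}$$

Given a frame $u$, choose a finite set $\Sigma\subset G$ such that the chambers $W(\sigma u)$, $\sigma\in\Sigma$, cover $E(u)$. By Lemma 3.3, there are an open neighborhood $\mathcal O$ of $u$ and constant invertible matrices $M_\sigma$ such that
$$\gamma\cdot v'=(M_\sigma\gamma)\cdot\sigma v'\qquad(v'\in\mathcal O,\ \gamma\in\mathbb R^m,\ \sigma\in\Sigma).$$
Taking $v'=u$ shows that, for each $\gamma$, some $M_\sigma\gamma$ lies in $\mathbb R^m_\downarrow$. If $\gamma$ avoids finitely many hyperplanes, this vector has no ties. Finitely many sets $\mathcal O$ cover $\mathcal U$, and the claim follows.

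**Step 4. Passing to $V$.** Fix $x\in V$ and $u\in\mathcal U$. The set $\mathcal V$ of frames $v$ with $\|v_i\|=\|u_i\|$ for all $i$ is compact and open in $\mathcal U$. Let $\gamma\in\Gamma$, and let $v$ maximize $\langle\gamma\cdot v,x\rangle$ over $\mathcal V$. We show that $x\in E(v)$.

Take $\sigma,\nu$ from (3.5), and put $w=\sigma v$ and $y=\nu\cdot w$. Then $w$ is a local maximizer of $w'\mapsto\langle\nu\cdot w',x\rangle$ on $\mathcal U$. For small $s>0$, the point $y+sx$ is regular. Its frame $w'$ is close to $w$ and has the same lengths. Therefore $y':=\nu\cdot w'$ satisfies
$$\|y'\|=\|y\|,\qquad\langle y'-y,x\rangle\le0.\tag{3.6}$$

By Lemma 3.2(a) and the equality of lengths,
$$\langle p_k(w')-p_k(w),\,p_l(w')\rangle\ge0\qquad(1\le k,l\le m),$$
with equality for $l=m$. The vector $y'-y$ is a nonnegative combination of the $p_k(w')-p_k(w)$. The vector $y+sx$ is a multiple of $e$ plus a nonnegative combination of the $p_l(w')$. Hence $\langle y'-y,\,y+sx\rangle\ge0$. Together with (3.6), this gives
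$$\|y'-y\|^2=-2\langle y'-y,y\rangle\le0 .$$
So $y'=y$, and $w'=w$ because $y$ is regular. Both $y$ and $y+sx$ lie in $E(w)=E(v)$, and hence so does $x$.

Now let $\gamma\in\Gamma$ tend to $(\|u_1\|^{-2},\dots,\|u_m\|^{-2})$. A cluster point $v\in\mathcal V$ of the maximizers satisfies $x\in E(v)$ and $\langle g(u),x\rangle\le\langle g(v),x\rangle$. By (3.4), $\langle g(u),x\rangle\le\operatorname{tr}(x)$. Equality holds when $u$ is a frame of $x$. Thus
$$\operatorname{tr}(x)=\max_{u\in\mathcal U}\langle g(u),x\rangle,$$
which is convex. □

**Corollary 3.5.** *For an orthogonal decomposition of any rank and nonconstant $f$, the function $f^{\rm tr}$ is convex on $S$ if and only if $f$ is convex and one of the following holds:*

1. *all angles are at most $45^\circ$ and $f$ is nonincreasing;*
2. *all angles are at least $45^\circ$ and $f$ is nondecreasing;*
3. *all angles equal $45^\circ$.*

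*Case (3) forces $K=K^*$. A convex $f^{\rm tr}$ is strictly convex if and only if $f$ is strictly convex.*

*Proof.* The equivalence combines Theorems 2.4 and 3.4. In case (3), formula (3.3) shows that $\sigma_j$ exchanges $u_j$ and $u_{j+1}$. Then $\mathcal U$ is closed under reversal, so $K=L=K^*$.

By Lemma 3.2(c), each level set of $\lambda$ lies in finitely many spheres, so it contains no nondegenerate segment. The last assertion follows from Corollary 2.5. □

## 4. Examples and counterexamples

**Example 4.1.** *Circular cones.*

Let $\theta\ne45^\circ$ and $J=[0,\infty)$. By Corollary 3.5, $f^{\rm tr}$ is convex on $\mathcal L_\theta$ exactly when $f$ is convex and nonincreasing (if $\theta<45^\circ$), or convex and nondecreasing (if $\theta>45^\circ$). This contains [19, Theorem 2.4], removes its smoothness assumption and supplies its converse. With $J=(0,\infty)$, the barrier $-\ln(\lambda_1\lambda_2)$ is convex exactly when $\theta\le45^\circ$.

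**Example 4.2.** *Ellipsoidal cones.*

Let $n\ge3$, and let $C$ be the image of the unit ball under a positive definite matrix $A$ with smallest eigenvalue $a$ and largest eigenvalue $b$. Take $D=C^\circ$. With $y=A^{-1}x_2$,
$$\operatorname{tr}(x)=2x_1+\|A^2y\|-\|y\| .$$
The Hessians of both norms annihilate $y$. For orthonormal $y,h$, the second derivative of $\|y\|$ in the direction $h$ is $1$, and that of $\|A^2y\|$ is
$$\frac{\min_t\|A^2(h+ty)\|^2}{\|A^2y\|}\in\Big[\frac{a^4}{b^2},\frac{b^4}{a^2}\Big].$$
Both bounds are attained at eigenvectors. So $\operatorname{tr}$ is convex exactly when $a^2\ge b$, and concave exactly when $b^2\le a$.

For $a=\frac14$ and $b=\frac34$, only constant $f$ have a convex trace function, although $K\subset K^*$. Thus the inclusion $K\subset K^*$ is not a sufficient substitute for $\theta\le45^\circ$.

**Example 4.3.** *Nonsymmetric cones that need no monotonicity.*

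Segal [18] constructs planar convex bodies, polygons with infinitely many vertices, such that $C^\circ$ is a translate of $C$. By Theorem 3.1, every convex $f$ has a convex trace function on the corresponding cone in $\mathbb R^3$. The same is true for the spectral values $x_1\pm\|x_2\|_p$ of the $p$-order cone (see [15]), which are given by (1.2) with $C=D$.

**Example 4.4.** *A family of arbitrary rank.*

Let $V$ be a Euclidean Jordan algebra of rank $m$, with unit $e$, cone of squares $K$, Jordan trace $\operatorname{Tr}$ and eigenvalues $\xi_1\ge\dots\ge\xi_m$. For $\beta>-1/m$, put $Mx=x+\beta\operatorname{Tr}(x)e$ and use the inner product $\langle x,y\rangle=\operatorname{Tr}(Mx\circ y)$. Then $K^*=M^{-1}K$.

Let $a_k=(1+\beta m)/(1+\beta k)$ for $0\le k\le m$. To a Jordan frame with partial sums $q_k$, associate the frame $u$ with $p_k(u)=a_kq_k$. The Jordan spectral theorem gives (D1), with
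$$\lambda_k=\frac{(1+\beta k)\,\xi_k+\beta\sum_{i>k}\xi_i}{1+\beta m}.$$
A direct computation gives $M(e-p_k(u))=a_k(e-q_k)$. It follows that the frames are orthogonal, that $L=M^{-1}K=K^*$, and that the subspaces in (D3) are $V(q_k,1)$ and $M^{-1}V(q_k,0)$. Splicing is inherited from Jordan frames. So this is an orthogonal decomposition.

Here $\|u_k\|^2=a_{k-1}a_k$ for every frame, so $\alpha=\alpha'$ in (3.3) and
$$\tan^2\theta_j=\frac{1+\beta(j-1)}{1+\beta(j+1)}.$$
Hence $f^{\rm tr}$ is convex precisely for the nonincreasing convex $f$ if $\beta>0$, for the nondecreasing convex $f$ if $\beta<0$, and for all convex $f$ if $\beta=0$. The last case is the symmetric cone result of [2, 7]. The case $m=2$ is the circular cone with $\cot^2\theta=1+2\beta$.

**Example 4.5.** *Polyhedral cones.*

Let $K\subset\mathbb R^m$ be a proper polyhedral cone, and let $p_F$ be the orthogonal projection of $e$ onto the span of a face $F$. Assume that, for every face,
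$$p_F\in\operatorname{ri}F,\qquad e-p_F\in\operatorname{ri}(K^*\cap F^\perp).\tag{4.1}$$
This is a conic form of the centering condition used for antiprisms [5].

Each complete flag $\{0\}=F_0\subset\dots\subset F_m=K$ gives an orthogonal frame $u_i=p_{F_i}-p_{F_{i-1}}$. The barycentric subdivision of $K$ with centers $p_F$ gives (D1). That of $K^*$ with centers $e-p_F$ gives $L=K^*$. Flags through $F$ can be spliced, and the subspaces in (D3) are $\operatorname{span}F$ and $F^\perp$. The map $\sigma_j$ replaces $F_j$ by the other face strictly between $F_{j-1}$ and $F_{j+1}$.

We claim that all angles are at least $45^\circ$ if and only if $K$ is generated by a basis with pairwise nonpositive inner products.

Suppose that $K$ has such a basis. Then $u_j$ and $(\sigma_ju)_j$ are positive multiples of the components of two generators orthogonal to $F_{j-1}$. The inner product of these components is an off-diagonal entry of a Schur complement of the Gram matrix. Each elimination step keeps off-diagonal entries nonpositive, so $\theta_j(u)\ge45^\circ$.

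Conversely, suppose that all angles are at least $45^\circ$. The dihedral angles of $K^*$ are the numbers $180^\circ-2\theta_1(u)$, so none is obtuse. By a theorem of Coxeter [9], a proper polyhedral cone without obtuse dihedral angles is simplicial. So $K^*$ and $K$ are simplicial. Any two generators of $K$ then span a face, and form an angle $2\theta_1(u)\ge90^\circ$.

Consequently, under (4.1), a nonconstant $f$ with convex $f^{\rm tr}$ exists if and only if $K$ or $K^*$ is generated by such a basis. For instance, a right cone over a regular polygon satisfies (4.1) by symmetry, with $e$ on its axis. If the polygon has at least four sides, only constants have a convex trace function for this decomposition, whatever the aperture.

## 5. Conclusion

Under (D1)–(D3), the functions with a convex trace function form one of four classes: the constants, the nonincreasing convex functions, the nondecreasing convex functions, or all convex functions. The trace alone determines which class occurs. For the decompositions (1.2) the answer is read from Minkowski summands, and for orthogonal decompositions it is read from finitely many angles.

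Two questions remain. We have no geometric test for convexity of the trace of a non-orthogonal decomposition of rank at least three. Also, Theorem 2.4 does not need (D3) when $m\le3$, because every partial sum of spectral values is then $\lambda_1$, $\operatorname{tr}-\lambda_m$ or $\operatorname{tr}$. We do not know whether (D3) can be dropped when $m\ge4$.
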